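\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm,algorithm,algorithmic}
\def \x {\bm{x}}
\def \D {\mathcal{D}}
\def \hD {\hat{\mathcal{D}}}
\def \X {\mathcal{X}}
\def \E {\mathcal{E}}
\def \Var {\mathrm{Var}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newenvironment{proof}{\noindent{\it Proof: }}{\qed\medskip}

\begin{document}

\begin{frontmatter}
\title{On the Price of Random Noisy Labels\\ for Arbitrary Learners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Nearest neighbor keeps its rate of convergence when training labels are flipped at random. This work asks whether the same can be arranged for every learner, and determines how many noisy labels it takes. Given an arbitrary learner that uses \(n\) clean examples, we construct one that uses \(\rho n\) noisy examples and has at most twice its excess risk, separately for every distribution. Here \(\rho\) is the largest factor by which the noise inflates the conditional variance of a label, and no smaller constant is possible. When labels can be certain, \(\rho\) is infinite, and we determine the price of matching the learner up to a constant factor and an additive \(\epsilon\). It is of order \(n\log(1/\epsilon)\) for deterministic labels. For large \(n\), it is of order \(n/\epsilon\) for arbitrary distributions and \(n\epsilon^{-(2+\lambda)/(2+2\lambda)}\) under the Tsybakov condition with exponent \(\lambda\). Each bound has a matching lower bound. The results concern sample size, and the constructions may take exponential time.
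\end{abstract}
\end{frontmatter}

\section{Introduction}
Learning from noisy labels is a long-standing problem in machine learning, and the random noise model of \citet{AL88} is its most studied form. Nearest neighbor \citep{CH67} behaves remarkably well in this model. \citet{GYZ16} proved that \(k\)-nearest neighbor retains its noise-free rate under symmetric noise, and that shifting the voting threshold, which they call R\(k\)NN, handles asymmetric noise. Similar conclusions have been reached for several other methods, each by an argument specific to the method or to a class of distributions.

This work studies the question behind these results. Suppose that some learner performs well with \(n\) clean examples. We know nothing about how it works, and we have no hypothesis class or smoothness assumption. How many noisy examples are needed to perform equally well on every distribution?

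Write \(\gamma=1-\tau_+-\tau_-\), where \(\tau_+\) and \(\tau_-\) are the two flipping probabilities. Our answer has three parts.
\begin{itemize}
\item We find the exact exchange rate between clean and noisy labels when the class probabilities stay away from \(0\) and \(1\). Any learner with \(n\) clean examples can be matched, within a factor \(2\) in excess risk and with no additive error, from \(\rho n\) noisy examples. The constant \(\rho\) is explicit, and below it no finite factor is possible. It follows that a learner which resists one positive level of symmetric noise can be made to resist all levels.
\item We determine the price in the remaining cases, allowing an additive error \(\epsilon\). It is \(\Theta(n\log(1/\epsilon)/\gamma^2)\) for deterministic labels. For large \(n\), it is \(\Theta(n\epsilon^{-(2+\lambda)/(2+2\lambda)}/\gamma^2)\) under the Tsybakov condition, where \(\lambda=0\) covers all distributions.
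\item We prove a converse for symmetric noise. Whatever can be learned from \(N\) noisy examples can be learned, within a factor \(2\), from \(N\) instances of which a fraction \(\gamma^2\) carry clean labels.
\end{itemize}

\noindent\textbf{Related Work}

For nearest neighbor, \citet{RK19} proved fast rates for R\(k\)NN with estimated noise proportions. \citet{CFS20} computed the asymptotic effect of label noise on the regret of \(k\)-nearest neighbor. Finite-sample estimation of the noise itself has recently been studied by \citet{JMZS26}. For VC classes, bounds under random, bounded and Tsybakov noise are given by \citet{AD96}, \citet{MN06} and \citet{HWX26}, respectively.

Three general methods make a learner tolerate noise. \citet{K98} treats learners that use statistical queries. \citet{NDRT13} and \citet{RW18} treat learners that minimize an empirical loss, replacing the loss by an unbiased estimate, and the latter work also studies the relative value of clean and corrupted data. \citet{HKLM22} run an arbitrary learner on all labelings of a sample and validate the results. This is the closest reduction that we know. With standard validation bounds it needs \(O(n/(\gamma^2\epsilon^2))\) noisy examples, or \(O(n/(\gamma^2\epsilon))\) for deterministic labels. We improve on it by a polynomial factor in \(1/\epsilon\) in every case above.

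Our main construction combines the unbiased labels of \citet{NDRT13} with subsample averaging \citep{BY02}, and its analysis extends the variance inequality of \citet{H48}. Its nearest relative in information theory is the less-noisy order of channels \citep{KM77}, which tensorizes \citep{PW17} and has a \(\chi^2\) characterization \citep{MP18}. The tensorization step in Lemma~\ref{lem:key} is a counterpart of these facts for estimators. Likewise, Theorem~\ref{thm:conv} is a counterpart for learners of the known comparison between erasure and symmetric channels \citep{N10}.

Section~\ref{sec:pre} fixes notation, and Section~\ref{sec:analy} states the results. Section~\ref{sec:alg} describes the constructions and treats unknown noise proportions. Section~\ref{sec:pf} contains the proofs, and Section~\ref{sec:con} closes with open questions.

\section{Preliminaries}\label{sec:pre}
Let \(\X\) be any measurable space and \(\D\) a distribution over \(\X\times\{0,1\}\). Write \(\eta(\x)=\Pr[y=1|\x]\), and let \(h^*(\x)=I[\eta(\x)\geq1/2]\) be the Bayes classifier. A classifier is a function \(h\colon\X\to[0,1]\) giving the probability of predicting \(1\). Its classification error exceeds the Bayes error by
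\begin{equation}\label{eq:excess}
\E(h)=E\big[(h(\x)-h^*(\x))(1-2\eta(\x))\big]=E\big[|h(\x)-h^*(\x)|\,|2\eta(\x)-1|\big].
\end{equation}
A learner \(A\) is any measurable map from a sample \(S\) to a classifier \(A_S\). Internal randomness is absorbed into the values of \(A_S\). We write \(\E(A)=E_S[\E(A_S)]\). The excess risk is always measured on the clean distribution \(\D\), whatever kind of sample the learner receives.

A noisy example \((\x,\hat y)\sim\hD\) is obtained by flipping label \(1\) with probability \(\tau_+\) and label \(0\) with probability \(\tau_-\), where \(\gamma=1-\tau_+-\tau_->0\). The noise is symmetric if \(\tau_+=\tau_-=\tau\). The proportions are known to the learner unless stated otherwise. The corrected label
\[
\tilde y=(\hat y-\tau_-)/\gamma
\]
satisfies \(E[\tilde y|\x]=\eta(\x)\). By the law of total variance, the ratio \(\Var(\tilde y|\x)/\Var(y|\x)\) equals \(v(\eta(\x))\), where
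\begin{equation}\label{eq:v}
v(p)=1+\frac{1}{\gamma^2}\Big(\frac{\tau_+(1-\tau_+)}{1-p}+\frac{\tau_-(1-\tau_-)}{p}\Big),
\end{equation}
and a fraction with zero numerator is read as zero. We call
\[
\rho(\D)=\operatorname*{ess\,sup}_{\x}\, v(\eta(\x))\in[1,\infty]
\]
the \textit{exchange rate} of \(\D\).

We say that \(\D\) has deterministic labels if \(\eta(\x)\in\{0,1\}\) almost surely. It satisfies the Tsybakov condition \citep{T04} with \(C_0\geq1\) and \(\lambda\geq0\) if
\begin{equation}\label{eq:tsy}
\Pr[|2\eta(\x)-1|\leq t]\leq C_0t^\lambda\quad\text{ for }0<t<1/2.
\end{equation}
Every distribution satisfies this with \(\lambda=0\). The letters \(c,c_1,c_2\) denote positive constants that depend only on \(C_0\) and \(\lambda\), and \(c\) may change between occurrences. Our lower bounds use finitely supported distributions, so they hold whenever \(\X\) has infinitely many measurable points.

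\section{Theoretical Analysis}\label{sec:analy}
We begin with the main result.

\begin{theorem}\label{thm:main}
For every learner \(A\) that uses \(n\) clean examples and every \(N\geq n\), there is a learner \(B\) that uses \(N\) noisy examples with the following property. For every \(\D\) with \(\rho(\D)\,n\leq N\), every \(\x\in\X\) and both labels \(a\),
\[
\Pr[B\text{ predicts }a\text{ at }\x]\leq 2\Pr[A\text{ predicts }a\text{ at }\x].
\]
In particular,
\[
\E(B)\leq2\,\E(A).
\]
For each \(s\in(0,1]\), a variant of \(B\) achieves the factor \(1+3s\) in place of \(2\) whenever \(\rho(\D)\,n\leq s^2N\).
\end{theorem}

The learner \(B\) does not depend on \(\D\), and the bound has no additive term. Hence \(B\) inherits whatever \(A\) achieves on each individual distribution, including fast rates and adaptation to intrinsic dimension. For example, suppose that \(10\%\) of the labels are flipped and \(0.05\leq\eta\leq0.95\). Then \(\rho(\D)<4\), so \(4n\) noisy examples suffice, for any learner and in any dimension.

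The exchange rate is a sharp threshold.

\begin{theorem}\label{thm:sharp}
Fix \(\tau_+,\tau_-\) and \(b\in(0,1/2)\). Let \(0<r<\max_{p\in[b,1-b]}v(p)\) and \(C\geq1\). For all large \(n\), there are a learner \(A\) using \(n\) clean examples and two distributions with \(b\leq\eta\leq1-b\) such that every learner \(B\) using at most \(rn\) noisy examples has \(\E(B)>C\,\E(A)\) on one of them.
\end{theorem}

Two positive noise levels can be compared with no condition on \(\D\). Let \(\nu(\tau)=\tau(1-\tau)/(1-2\tau)^2\).

\begin{corollary}\label{cor:levels}
Let \(0<\delta\leq\tau<1/2\). For every learner \(A\) using \(n\) examples with symmetric noise \(\delta\), there is a learner \(B\) using \(\lceil n\,\nu(\tau)/\nu(\delta)\rceil\) examples with symmetric noise \(\tau\) such that \(\E(B)\leq2\,\E(A)\) for every \(\D\).
\end{corollary}

The exchange also works in the opposite direction.

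\begin{theorem}\label{thm:conv}
Let \(B\) use \(N\) examples with symmetric noise. There is a learner \(A\) that receives \(N\) instances, each carrying its clean label independently with probability \(\gamma^2\) and no label otherwise, such that \(\E(A)\leq2\,\E(B)\) for every \(\D\).
\end{theorem}

For a family \(\mathcal P\) of distributions, let \(M_n\) and \(\hat M_N\) be the minimax excess risks with \(n\) clean and \(N\) noisy examples. The two directions transfer both upper and lower bounds from the clean problem to the noisy one.

\begin{corollary}\label{cor:minimax}
We have \(\hat M_N\leq2M_n\) for \(N\geq n\sup_{\D\in\mathcal P}\rho(\D)\). If the noise is symmetric and the members of \(\mathcal P\) share one marginal on \(\X\), then \(M_n\leq2\hat M_N+e^{-\gamma^2N/3}\) for \(n\geq2\gamma^2N\).
\end{corollary}

We now turn to distributions whose exchange rate may be infinite. For deterministic labels the price is one logarithm.

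\begin{theorem}\label{thm:det}
\emph{(i)} For every learner \(A\) using \(n\) clean examples and every \(\epsilon\in(0,1)\), there is a learner \(B\) using at most \(130\,n\log(4/\epsilon)/\gamma^2\) noisy examples such that
\[
\E(B)\leq2\,\E(A)+\epsilon
\]
for every \(\D\) with deterministic labels. If the flipping probability is instead an unknown function of \(\x\) bounded by \((1-\gamma)/2\), the same holds with \(2/\gamma\) in place of \(2\).

\emph{(ii)} Let the noise be symmetric with \(\tau\geq1/4\), and let \(C\geq1\), \(n\geq\log(8C)\) and \(\epsilon\leq1/32\). There is a learner \(A\) using \(n\) clean examples such that every \(B\) with \(\E(B)\leq C\,\E(A)+\epsilon\) for all deterministic \(\D\) uses more than
\[
\Big\lfloor\frac{n}{\log(8C)}\Big\rfloor\frac{\log(1/(16\epsilon))}{6\gamma^2}
\]
noisy examples.
\end{theorem}

For arbitrary distributions the price is polynomial in \(1/\epsilon\), and it never needs to be much more than quadratic in \(n\).

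\begin{theorem}\label{thm:gen}
Let \(\epsilon\in(0,1/96]\) and \(\theta=\epsilon^{(2+\lambda)/(2+2\lambda)}\).

\emph{(i)} Suppose \(\theta n\geq c_1\log(1/\epsilon)\). For every learner \(A\) using \(n\) clean examples, there is a learner \(B\) using at most \(c_2\,n/(\gamma^2\theta)\) noisy examples such that
\[
\E(B)\leq3\,\E(A)+\epsilon
\]
for every \(\D\) satisfying Eqn.~\eqref{eq:tsy}.

\emph{(ii)} For every \(n\), the same inequality can be achieved for all \(\D\) with \(O(n^2\log(1/\epsilon)/\gamma^2)\) noisy examples.

\emph{(iii)} Let the noise be symmetric with \(\tau\geq1/4\), and let \(C\geq1\) and \(\theta n\geq\max\{768,32\log(48C)\}\). There is a learner \(A\) using \(n\) clean examples such that every \(B\) with \(\E(B)\leq C\,\E(A)+\epsilon\) for all \(\D\) satisfying Eqn.~\eqref{eq:tsy} uses at least \(c\,n/(\gamma^2\theta)\) noisy examples.
\end{theorem}

The lower bound identifies what random noise destroys. A learner with clean labels can tell \(\eta=0\) from \(\eta=\theta\) after about \(1/\theta\) examples, whereas noise raises this to \(1/\theta^2\). The learners that are costly to match are those that draw information from such rare labels.

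\section{The Noise-Inverting Bagging Approach}\label{sec:alg}
It would be natural to feed the corrected labels \(\tilde y_i\) to \(A\), but \(A\) accepts only binary labels. We therefore extend it to real labels so that it is affine in each of them:
\begin{equation}\label{eq:ext}
\tilde A_{(\x_i,\xi_i)_{i\leq n}}(\x)=\sum_{y\in\{0,1\}^n}A_{(\x_i,y_i)_{i\leq n}}(\x)\prod_{i\colon y_i=1}\xi_i\prod_{i\colon y_i=0}(1-\xi_i).
\end{equation}
With \(\xi_i=\tilde y_i\), this is an unbiased estimate of the probability that \(A\), trained on clean data, predicts \(1\) at \(\x\). Its variance can be exponential in \(n\). Our key observation is that averaging over the subsamples of only \(\rho(\D)n\) examples cancels this growth completely. Algorithm~\ref{alg:nib} gives the resulting Noise-Inverting Bagging (NIB) approach.

\begin{algorithm}
\caption{Noise-Inverting Bagging (NIB)}\label{alg:nib}
\textbf{Input}: Learner \(A\) with sample size \(n\), pairs \((\x_1,\xi_1),\ldots,(\x_N,\xi_N)\) (by default \(\xi_i=\tilde y_i\)), and instance \(\x\)
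\begin{algorithmic}[1]
\STATE Evaluate Eqn.~\eqref{eq:ext} on every ordered choice of \(n\) distinct indices from \(\{1,\ldots,N\}\)
\STATE Let \(U(\x)\) be the average of these values
\end{algorithmic}
\textbf{Output}: label \(1\) with probability \(U(\x)^2/\big(U(\x)^2+(1-U(\x))^2\big)\)
\end{algorithm}

As an illustration, let \(A\) be \(1\)-nearest neighbor and suppose there are no distance ties. Then \(U(\x)\) is a weighted average of corrected labels, in which the \(i\)-th nearest neighbor has the bagging weight \(\binom{N-i}{n-1}/\binom Nn\) \citep{BCG10}. We have \(U(\x)\geq1/2\) exactly when the weighted noisy vote is at least \((1+\tau_--\tau_+)/2\), which is the threshold of R\(k\)NN.

For deterministic labels we use Algorithm~\ref{alg:rel}. It labels fresh instances with the current classifier and uses one noisy validation set to repair these labels. A better classifier leaves fewer labels to repair, so the validation set becomes more effective in each round.

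\begin{algorithm}
\caption{Iterative Relabeling}\label{alg:rel}
\textbf{Input}: Learner \(A\), noisy examples \((\x'_j,\hat y'_j)_{j\leq V}\), and number of rounds \(T\)
\begin{algorithmic}[1]
\STATE Set \(h_0\equiv0\) and \(L(h)=\sum_{j=1}^Vh(\x'_j)(1-2\tilde y'_j)/V\)
\FOR{\(t=1,\ldots,T\)}
\STATE Draw fresh instances \(\x_1,\ldots,\x_n\), and let \(g_z=A_{(\x_i,z_i)_{i\leq n}}\) for \(z\in\{0,1\}^n\)
\STATE Set \(h_t=g_z\) for a \(z\) minimizing \(L(g_z)+\sum_{i=1}^n|z_i-h_{t-1}(\x_i)|/(8n)\)
\ENDFOR
\end{algorithmic}
\textbf{Output}: the classifier \(h_T\)
\end{algorithm}

Both algorithms call \(A\) exponentially often. For Algorithm~\ref{alg:rel} a polynomial-time replacement is unlikely. Applied to Gaussian elimination, it would learn parities with noise, which is believed to be hard \citep{BKW03}.

The noise proportions need not be known. As with R\(k\)NN, an estimate of their difference is enough.

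\begin{theorem}\label{thm:unknown}
For each pair \(\tau'=(\tau'_+,\tau'_-)\), let \(B_{\tau'}\) be a learner using \(N\geq2\) noisy examples. Let \(\D\) satisfy Eqn.~\eqref{eq:tsy}. Suppose that \(B_{\tau'}\) has excess risk at most \(\bar\E\) under noise \(\tau'\) whenever \(\tau'_+\leq\tau_+\) and \(\tau'_-\leq\tau_-\). There is a learner \(B\) that uses only these learners, \(2N\) noisy examples and a number \(\Delta\in[-1,1]\), and satisfies
\[
\E(B)\leq\frac32\bar\E+c\Big(\frac{\log N}{\gamma^2N}\Big)^{\frac{1+\lambda}{2+\lambda}}+c\Big(\frac{|\Delta-(\tau_--\tau_+)|}{\gamma}\Big)^{1+\lambda}.
\]
\end{theorem}

Both \(\rho(\D)\) and \(1/\gamma\) are nondecreasing in \(\tau_+\) and \(\tau_-\), so the theorem applies to the learners of Theorems~\ref{thm:main}, \ref{thm:det} and \ref{thm:gen}. For symmetric noise of unknown level we take \(\Delta=0\), and the last term vanishes.

\section{Proofs}\label{sec:pf}
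Each auxiliary lemma appears after the first proof that uses it.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:levels}}\label{sec:pf:main}
We prove a more general statement, which is used again below. Let \(Z=(\x,y)\) and \(W=(\x,\xi)\) have the same marginal on \(\X\), where \(y\) is binary and \(\xi\) is bounded. Suppose that, for some \(\rho\geq1\), almost surely
\begin{equation}\label{eq:cond}
E[\xi|\x]=E[y|\x]\quad\text{ and }\quad\Var(\xi|\x)\leq\rho\,\Var(y|\x).
\end{equation}
Let \(A\) be trained on \(n\) independent copies of \(Z\), and let \(B\) be Algorithm~\ref{alg:nib} run on \(N\geq\rho n\) independent copies of \(W\). We claim that
\begin{equation}\label{eq:point}
\Pr[B\text{ predicts }a\text{ at }\x]\leq2\Pr[A\text{ predicts }a\text{ at }\x]\quad\text{ for all }\x\text{ and }a.
\end{equation}

Fix the test instance \(\x\). Let \(F(S)=A_S(\x)\in[0,1]\), \(q=E[F]\) and \(U=U(\x)\). Lemma~\ref{lem:key} gives \(E[U]=q\) and \(\Var(U)\leq\Var(F)\), and hence
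\[
E[U^2]\leq E[F^2]\leq q,\qquad E[(1-U)^2]\leq E[(1-F)^2]\leq1-q.
\]
Since \(U^2+(1-U)^2\geq1/2\), the learner \(B\) predicts \(1\) with probability at most \(2q\), and \(0\) with probability at most \(2(1-q)\). This proves Eqn.~\eqref{eq:point}. Taking \(a=1-h^*(\x)\) and integrating as in Eqn.~\eqref{eq:excess} gives \(\E(B)\leq2\E(A)\). The first part of the theorem is the case \(\xi=\tilde y\) and \(\rho=\rho(\D)\).

For the variant, predict \(1\) with probability \(\phi(U)\), where \(\phi(0)=0\) and
\[
\phi'(u)=\frac{\max\{0,\min\{u,1-u,s/2\}\}}{(s/2)(1-s/2)}.
\]
The function \(\phi\) takes values in \([0,1]\) and satisfies \(\phi(1-u)=1-\phi(u)\). Moreover \(\phi(q)\leq q/(1-s/2)\), and \(\phi'\) has Lipschitz constant \(2/(s(1-s/2))\). Lemma~\ref{lem:key} now gives \(\Var(U)\leq s^2\Var(F)\leq s^2q\). Expanding \(\phi\) around \(q\),
\[
E[\phi(U)]\leq\phi(q)+\frac{\Var(U)}{s(1-s/2)}\leq\frac{1+s}{1-s/2}\,q\leq(1+3s)q.
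\]
The label \(0\) is handled symmetrically.

For Corollary~\ref{cor:levels}, let the label of \(Z\) have noise \(\delta\), and take \(\xi=\delta+(1-2\delta)\tilde y\). The conditional means agree. The conditional variances have ratio
\[
\frac{\eta(1-\eta)+\nu(\tau)}{\eta(1-\eta)+\nu(\delta)}\leq\frac{\nu(\tau)}{\nu(\delta)},
\]
so Eqn.~\eqref{eq:point} applies with \(\rho=\nu(\tau)/\nu(\delta)\).\qed

\begin{lemma}\label{lem:key}
Assume Eqn.~\eqref{eq:cond} and \(N\geq\rho n\). Let \(F\) be a bounded function of \(n\) independent copies of \(Z\), and let \(\tilde F\) be its extension as in Eqn.~\eqref{eq:ext}. Let \(U\) be the average of \(\tilde F\) over all ordered choices of \(n\) distinct members of an i.i.d. sample \(W_1,\ldots,W_N\). Then
\[
E[U]=E[F]\quad\text{ and }\quad\Var(U)\leq\frac{\rho n}{N}\Var(F).
\]
\end{lemma}
\begin{proof}
For a bounded function \(f\) of one example, define
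\[
Kf(\x,\xi)=f(\x,0)+\xi\,\big(f(\x,1)-f(\x,0)\big).
\]
The operator \(K\) fixes constants. Given \(\x\), the variables \(Kf(W)\) and \(f(Z)\) have the same mean. Their conditional variances are \((f(\x,1)-f(\x,0))^2\) times \(\Var(\xi|\x)\) and \(\Var(y|\x)\), respectively. Since \(\rho\geq1\),
\begin{equation}\label{eq:one}
E[Kf(W)]=E[f(Z)]\quad\text{ and }\quad E[(Kf(W))^2]\leq\rho\,E[f(Z)^2].
\end{equation}
The extension \(\tilde F\) is obtained by applying \(K\) to each argument of \(F\).

Averaging \(F\) over permutations of its arguments leaves \(U\) and \(E[F]\) unchanged and does not increase \(\Var(F)\). We may therefore assume that \(F\) is symmetric. Let \(P_i\) integrate the \(i\)-th argument against the law of \(Z\). Expanding \(\prod_i(P_i+(\mathrm{Id}-P_i))\) gives the Hoeffding decomposition
\[
F(z_1,\ldots,z_n)=\sum_{J\subseteq\{1,\ldots,n\}}F_{|J|}(z_J),\qquad F_{|J|}(z_J)=\prod_{i\in J}(\mathrm{Id}-P_i)\prod_{i\notin J}P_i\,F,
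\]
which holds at every point. Each \(F_k\) is symmetric and has mean zero in each argument, for all values of the other arguments. The terms are thus orthogonal, and
\begin{equation}\label{eq:varF}
\Var(F)=\sum_{k=1}^n\binom nkE[F_k^2].
\end{equation}

Let \(G_k\) be obtained by applying \(K\) to each of the \(k\) arguments of \(F_k\). Because \(K\) fixes constants, \(\tilde F(w_1,\ldots,w_n)=\sum_JG_{|J|}(w_J)\). Apply Eqn.~\eqref{eq:one} to one argument at a time, with the others held fixed. This shows that \(G_k\) has mean zero in each argument under the law of \(W\), and that
\[
E[G_k^2]\leq\rho^kE[F_k^2].
\]
Averaging over subsamples gives
\[
U=E[F]+\sum_{k=1}^n\frac{\binom nk}{\binom Nk}\sum_{J\subseteq\{1,\ldots,N\},\,|J|=k}G_k(W_J).
\]
The terms of the double sum are centered and mutually orthogonal. Using \(\binom nk/\binom Nk\leq(n/N)^k\), we obtain
\[
\Var(U)=\sum_{k=1}^n\frac{\binom nk^2}{\binom Nk}E[G_k^2]\leq\sum_{k=1}^n\Big(\frac{\rho n}{N}\Big)^k\binom nkE[F_k^2].
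\]
The lemma follows from \(\rho n/N\leq1\) and Eqn.~\eqref{eq:varF}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}
By continuity, choose \(p\in(b,1-b)\) with \(p\neq1/2\) and \(v(p)>r\). Let \(\sigma^2=p(1-p)\), and let \(s>0\) be a constant to be fixed below. Put mass \(1-n^{-2}\) on a point \(u\) and mass \(n^{-2}\) on a point \(u'\). Define \(\D_0\) and \(\D_1\) by
\[
\eta_0(u)=p,\quad\eta_0(u')=b,\qquad\eta_1(u)=p+2s\sigma/\sqrt n,\quad\eta_1(u')=1-b.
\]
For large \(n\), all these values lie in \([b,1-b]\), and the two distributions have the same Bayes label at \(u\). Let \(A\) predict this label at \(u\). At \(u'\), let it predict \(1\) exactly when its average training label exceeds \(p+s\sigma/\sqrt n\).

A sample of size \(O(n)\) contains \(u'\) with probability tending to zero. Let \(\Phi\) be the standard normal distribution function. By the central limit theorem, under both distributions,
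\[
\E(A)=n^{-2}(1-2b)\big(\Phi(-s)+o(1)\big).
\]

The prediction of \(B\) at \(u'\) is a test between \(\D_0\) and \(\D_1\), and we may assume that \(B\) has \(\lfloor rn\rfloor\) examples. Up to an event of vanishing probability, it observes coins with bias \(\hat p=\tau_-+\gamma p\) or \(\hat p+2\gamma s\sigma/\sqrt n\). Here \(\hat p(1-\hat p)=\gamma^2\sigma^2v(p)\). By the Neyman--Pearson lemma, the sum of the two error probabilities is minimized by thresholding the number of heads. By the central limit theorem, this minimum tends to \(2\Phi(-s\sqrt{r/v(p)})\). On one of the two distributions, therefore,
\[
\E(B)\geq n^{-2}(1-2b)\big(\Phi(-s\sqrt{r/v(p)})-o(1)\big).
\]
Since \(r<v(p)\), the ratio \(\Phi(-s\sqrt{r/v(p)})/\Phi(-s)\) tends to infinity with \(s\). It suffices to fix \(s\) so that this ratio exceeds \(C\).\qed

\subsection{Proof of Theorem~\ref{thm:conv} and Corollary~\ref{cor:minimax}}
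Set \(\xi=1/2+(y-1/2)/\gamma\) if the clean label \(y\) is shown, and \(\xi=1/2\) otherwise. Then
\[
E[\xi|\x]=\tfrac12+\gamma\big(\eta(\x)-\tfrac12\big)=E[\hat y|\x],\qquad E[(\xi-\tfrac12)^2|\x]=\tfrac14=E[(\hat y-\tfrac12)^2|\x].
\]
Hence Eqn.~\eqref{eq:cond} holds with \(Z=(\x,\hat y)\) and \(\rho=1\). Let \(A\) be Algorithm~\ref{alg:nib} applied to the learner \(B\) and these \(N\) pairs. Eqn.~\eqref{eq:point} proves the theorem.

The first claim of the corollary follows from Theorem~\ref{thm:main}. For the second, the common marginal is known, so a learner can generate the unlabeled instances itself. The number of labeled examples it needs is binomial with mean \(\gamma^2N\). By the Chernoff bound, this exceeds \(2\gamma^2N\) with probability at most \(e^{-\gamma^2N/3}\). On that event the excess risk is at most \(1\).\qed

\subsection{Proof of Theorem~\ref{thm:det}}
\textit{Part (i).} Let \(B\) be Algorithm~\ref{alg:rel} with \(V=\lceil128\,n\log(4/\epsilon)/\gamma^2\rceil\) and \(T=\lceil\log_3(2/\epsilon)\rceil\). It uses \(V+nT\leq130\,n\log(4/\epsilon)/\gamma^2\) examples.

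For a classifier \(h\), let \(Y_h=(h(\x)-h^*(\x))(1-2\tilde y)\). Its average over the validation set is \(\bar Y_h=L(h)-L(h^*)\). We have \(|1-2\tilde y|\leq2/\gamma\), and deterministic labels give \(\E(h)=E|h-h^*|\). Therefore
\[
E[Y_h]=\E(h),\qquad|Y_h|\leq2/\gamma,\qquad E[Y_h^2]\leq4\E(h)/\gamma^2.
\]
Let \(u=\gamma^2/16\). From \(e^{-w}\leq1-w+w^2\) for \(|w|\leq1\), we get \(E[e^{-uY_h}]\leq\exp(-\frac34u\E(h))\). With \(s=uV\), it follows that
\begin{equation}\label{eq:mgf}
E\exp\big(s\big(\tfrac34\E(h)-\bar Y_h\big)\big)\leq1
\end{equation}
for every \(h\) that is independent of the validation set.

Consider round \(t\). Let \(y\in\{0,1\}^n\) be the true labels of its instances, and define
\[
G=\max_{z\in\{0,1\}^n}\Big\{\tfrac34\E(g_z)-\bar Y_{g_z}-\frac{\|z-y\|_1}{8n}\Big\}.
\]
The classifiers \(g_z\) and the vector \(y\) depend only on the fresh instances. Eqn.~\eqref{eq:mgf} thus gives \(E[e^{sG}]\leq(1+e^{-s/(8n)})^n\). Since \(s\geq8n\log(4/\epsilon)\), Jensen's inequality yields
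\[
E[G]\leq\frac ns\,e^{-s/(8n)}\leq\frac\epsilon4.
\]

Let \(p_i=h_{t-1}(\x_i)\), and let \(z\) be the labeling chosen by the algorithm. Using the definition of \(G\) with the triangle inequality, and then the optimality of \(z\) against \(y\),
\begin{eqnarray*}
\tfrac34\E(h_t)&\leq&G+\bar Y_{g_z}+\frac{\|z-p\|_1}{8n}+\frac{\|p-y\|_1}{8n}\\
&\leq&G+\bar Y_{g_y}+\frac{\|p-y\|_1}{4n}.
\end{eqnarray*}
The classifier \(g_y\) is the output of \(A\) on a clean sample, so \(E[\bar Y_{g_y}]=\E(A)\). The fresh instances are independent of \(h_{t-1}\), so \(E\|p-y\|_1=nE[\E(h_{t-1})]\). Hence
\[
E[\E(h_t)]\leq\tfrac43\big(\E(A)+\epsilon/4\big)+\tfrac13E[\E(h_{t-1})].
\]
Iterating gives \(E[\E(h_T)]\leq2\E(A)+\epsilon/2+3^{-T}\leq2\E(A)+\epsilon\).

If the flipping probability is an unknown function bounded by \((1-\gamma)/2\), use \((1-2\hat y)/\gamma\) in place of \(1-2\tilde y\). Then \(\E(h)\leq E[Y_h]\leq\E(h)/\gamma\). Eqn.~\eqref{eq:mgf} still holds, and the only change is that \(E[\bar Y_{g_y}]\leq\E(A)/\gamma\).

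\medskip\noindent\textit{Part (ii).} We use sparse targets, as in \citet{MN06}. Take the uniform distribution on \(M=\lfloor n/\log(8C)\rfloor\) points, and label each point \(1\) independently with probability \(p=4\epsilon\). Let \(A\) predict \(1\) exactly at the points it has seen with label \(1\). On average over the labeling,
\[
\E(A)=p(1-1/M)^n\leq p/(8C).
\]

Let \(B\) use \(N\leq M\log(1/(4p))/(6\gamma^2)\) examples. Fix a point and the labels of all other points. Let \(P_0\) and \(P_1\) be the laws of the noisy sample under the two labels of this point, and let \(\Lambda=dP_1/dP_0\). Since \(\tau(1-\tau)\geq3/16\),
\[
E_{P_1}[\Lambda]=\Big(1+\frac{\gamma^2}{M\tau(1-\tau)}\Big)^N\leq e^{6\gamma^2N/M}\leq\frac1{4p}.
\]
Markov's inequality gives \(P_1[p\Lambda\leq1/2]\geq1/2\). The error probability of \(B\) at this point is therefore at least
\[
\int\min\{(1-p)\,dP_0,\;p\,dP_1\}\geq p\,P_1[p\Lambda\leq1/2]\geq p/2.
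\]
On average over the labeling, \(\E(B)\geq2\epsilon\) while \(C\E(A)+\epsilon\leq3\epsilon/2\). The guarantee thus fails for some labeling.\qed

\subsection{Proof of Theorem~\ref{thm:gen}}
For \(\delta\in(0,1/2]\), let \(\D_\delta\) denote \(\D\) with symmetric noise \(\delta\). Take \(Z\sim\D_\delta\) and \(\xi=\delta+(1-2\delta)\tilde y\). The label of \(Z\) has conditional variance at least \(\delta/2\), and \(\xi\) has conditional variance at most \(1/(4\gamma^2)\). So Eqn.~\eqref{eq:cond} holds with
\begin{equation}\label{eq:rhodelta}
\rho=1/(2\gamma^2\delta).
\end{equation}

\noindent\textit{Part (i).} We first make \(A\) resist a small amount of noise, by searching for a clean subsample in the manner of \citet{KL93}. We then apply Algorithm~\ref{alg:nib}. It suffices to prove the bound with \(c\epsilon\) in place of \(\epsilon\), assuming \(\theta n\geq6\log(1/\epsilon)\), because rescaling \(\epsilon\) changes only \(c_1\) and \(c_2\).

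Let \(\delta=\theta/16\), and define a learner \(A'\) on \(2n\) examples from \(\D_\delta\). It draws \(m=\lceil3^{\theta n/2}\log(1/\epsilon)\rceil\) independent uniform \(n\)-subsets of the indices and runs \(A\) on each. It then selects one of the resulting classifiers by Lemma~\ref{lem:select}, with \(\Delta=\tau_--\tau_+\) and a separate set of \(V=\lceil n/(\gamma^2\theta)\rceil\) examples from \(\hD\).

The number \(k\) of flipped labels among the \(2n\) examples has mean \(\theta n/8\). By the Chernoff bound, \(\Pr[k>\theta n/2]\leq(e/4)^{\theta n/2}\leq\epsilon\). If \(k\leq\theta n/2\), a random subset avoids all flips with probability
\[
\prod_{i=0}^{k-1}\frac{n-i}{2n-i}\geq3^{-\theta n/2}.
\]
Hence some subset avoids all flips, except with probability \(2\epsilon\). The flips and the subsets are independent of the underlying clean examples, so the first such subset has law \(\D^n\). The best of the \(m\) classifiers therefore has expected excess risk at most \(\E(A)+2\epsilon\).

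We have \(\log(2m/\epsilon)/(\gamma^2V)\leq c\theta^2\) and \(\theta^{2(1+\lambda)/(2+\lambda)}=\epsilon\). Lemma~\ref{lem:select} with \(\kappa=\epsilon\) gives
\[
\E(A')\leq\tfrac32\E(A)+c\epsilon.
\]

For fixed subsets and a fixed validation set, \(A'\) is a learner on \(2n\) examples from \(\D_\delta\). Let \(B\) draw the subsets and the validation set, and then apply Algorithm~\ref{alg:nib} to this learner with the values \(\xi\) above. By Eqn.~\eqref{eq:rhodelta}, this takes \(\lceil16n/(\gamma^2\theta)\rceil\) further noisy examples. Applying Eqn.~\eqref{eq:point} conditionally and averaging gives \(\E(B)\leq2\E(A')\leq3\E(A)+c\epsilon\).

\medskip\noindent\textit{Part (ii).} Let \(\delta=1/(12n)\), so that \(\D^n\) and \(\D_\delta^n\) are within total variation \(1/12\). Compute \(U(\x)\) for the learner \(A\) from \(\lceil144\rho n\rceil=O(n^2/\gamma^2)\) pairs \((\x_i,\xi_i)\), with \(\rho\) from Eqn.~\eqref{eq:rhodelta}. Lemma~\ref{lem:key} gives \(\Var(U(\x))\leq1/576\). By Chebyshev's inequality,
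\[
\big|U(\x)-E_{S\sim\D^n}[A_S(\x)]\big|<1/6
\]
with probability at least \(3/4\). By Hoeffding's inequality, the median of an odd number, at least \(8\log(1/\epsilon)\), of independent copies has this accuracy with probability at least \(1-\epsilon\). Let \(B\) threshold this median at \(1/2\).

Let \(q\) be the probability that \(A\) disagrees with \(h^*\) at \(\x\). If \(q\leq1/3\), then \(B\) disagrees with \(h^*\) at \(\x\) with probability at most \(\epsilon\). Otherwise this probability is at most \(1\leq3q\). Integrating over \(\x\) proves the claim.

\medskip\noindent\textit{Part (iii).} Let \(M=\lfloor\theta n/32\rfloor\geq24\). By the Varshamov--Gilbert bound, there is a set \(\Sigma\subseteq\{0,1\}^M\) with at least \(e^{M/8}\) elements whose pairwise Hamming distances are at least \(M/4\). Let \(t=(96\epsilon)^{1/(1+\lambda)}\leq1\) and \(w=t^\lambda/2\), so that
\[
wt=48\epsilon\quad\text{ and }\quad wt^2\leq4608\,\theta^2.
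\]
Spread mass \(1-w\) uniformly over points \(u_1,\ldots,u_M\), and mass \(w\) uniformly over points \(u'_1,\ldots,u'_M\). For \(\sigma\in\Sigma\), define \(\D_\sigma\) by
\[
\eta(u_i)=\theta\sigma_i,\qquad\eta(u'_i)=\big(1+t(2\sigma_i-1)\big)/2.
\]
Since \(\theta\leq\sqrt\epsilon<1/4\), Eqn.~\eqref{eq:tsy} holds. The Bayes label is \(0\) at \(u_i\) and \(\sigma_i\) at \(u'_i\).

Let \(A\) estimate \(\sigma\) by maximum likelihood and output the corresponding Bayes classifier. Two elements of \(\Sigma\) differ on points \(u_i\) of total mass at least \(1/8\). At each such point, the two label distributions have Hellinger affinity \(\sqrt{1-\theta}\leq1-\theta/2\). The affinity of the two samples is thus at most \(e^{-\theta n/16}\), and it bounds the probability that the wrong one of the two has likelihood at least as large. By the union bound, \(A\) misidentifies \(\sigma\) with probability at most \(2^Me^{-\theta n/16}\leq e^{-\theta n/32}\). Hence, for every \(\sigma\),
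\[
C\,\E(A)\leq48C\epsilon\,e^{-\theta n/32}\leq\epsilon.
\]

Under the noise, all class probabilities lie in \([1/4,3/4]\). Bounding the Kullback--Leibler divergence by the \(\chi^2\) divergence,
\[
\mathrm{KL}(\hD_\sigma\|\hD_{\sigma'})\leq\tfrac{16}3\gamma^2(\theta^2+wt^2)\leq25000\,\gamma^2\theta^2.
\]
Suppose that \(B\) uses \(N\) examples with \(25000\,\gamma^2\theta^2N\leq M/32\), and let \(\sigma\) be uniform on \(\Sigma\). By Fano's inequality, every estimate of \(\sigma\) is wrong with probability at least \(1-(M/32+\log2)/(M/8)\geq1/2\). Apply this to the element of \(\Sigma\) nearest in \(\ell_1\) to \((h(u'_i))_{i\leq M}\), where \(h\) is the output of \(B\). When this estimate is wrong, \(\sum_i|h(u'_i)-\sigma_i|\geq M/8\), and so \(\E(h)\geq wt/8=6\epsilon\). Thus \(\E(B)\geq3\epsilon>C\E(A)+\epsilon\) for some \(\sigma\). The guarantee therefore requires \(N\geq c\,n/(\gamma^2\theta)\).\qed

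The next lemma is a standard oracle inequality \citep{T04,MN06}, adapted to noisy labels.

\begin{lemma}\label{lem:select}
Let \(\D\) satisfy Eqn.~\eqref{eq:tsy}, and let \(\Delta\in[-1,1]\) and \(s=|\Delta-(\tau_--\tau_+)|/\gamma\). Among fixed classifiers \(h_1,\ldots,h_m\), let \(\hat h\) minimize the average of \(h(\x)(1+\Delta-2\hat y)\) over \(V\) noisy examples. For every \(\kappa\in(0,1)\),
\[
E[\E(\hat h)]\leq\frac32\min_j\E(h_j)+c\Big(\frac{\log(2m/\kappa)}{\gamma^2V}\Big)^{\frac{1+\lambda}{2+\lambda}}+cs^{1+\lambda}+\kappa.
\]
\end{lemma}
\begin{proof}
Let \(\beta=\lambda/(1+\lambda)\) and \(\omega=\log(2m/\kappa)/(\gamma^2V)\). We may assume \(\omega\leq1\), since otherwise the bound is trivial. For every \(t>0\),
\[
E|h-h^*|\leq\E(h)/t+\max\{C_0,2^\lambda\}\,t^\lambda.
\]
Optimizing over \(t\) gives \(E|h-h^*|\leq c\,\E(h)^\beta\).

Let \(Y_h=(h(\x)-h^*(\x))(1+\Delta-2\hat y)/\gamma\), so that \(\hat h\) minimizes the empirical mean \(\bar Y_h\). Since \(E[1+\tau_--\tau_+-2\hat y|\x]=\gamma(1-2\eta(\x))\), we have
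\[
|E[Y_h]-\E(h)|\leq cs\,\E(h)^\beta,\qquad|Y_h|\leq2/\gamma,\qquad E[Y_h^2]\leq c\,\E(h)^\beta/\gamma^2.
\]
By Bernstein's inequality and the union bound, with probability at least \(1-\kappa\), all \(m\) classifiers satisfy
\[
|\bar Y_h-\E(h)|\leq c\sqrt{\omega\,\E(h)^\beta}+c\omega+cs\,\E(h)^\beta\leq\tfrac15\E(h)+c\omega^{\frac1{2-\beta}}+cs^{\frac1{1-\beta}},
\]
where the last step is Young's inequality. On this event, \(\bar Y_{\hat h}\leq\bar Y_{h_j}\) gives
\[
\tfrac45\E(\hat h)\leq\tfrac65\E(h_j)+c\omega^{\frac{1+\lambda}{2+\lambda}}+cs^{1+\lambda}\quad\text{ for every }j.
\]
Outside this event we use \(\E(\hat h)\leq1\).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:unknown}}
Consider the pairs \(\tau'\) with \(\tau'_++\tau'_-<1\) whose coordinates are multiples of \(N^{-2}\). There are at most \(N^4\) of them. Run each \(B_{\tau'}\) on the first \(N\) examples, and select among the outputs by Lemma~\ref{lem:select}, using the other \(N\) examples and \(\kappa=1/N\).

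Let \(\tau'\) be the true pair rounded down. Samples of size \(N\) under the two noise levels are within total variation \(1/N\). So the output of \(B_{\tau'}\) on the actual data has expected excess risk at most \(\bar\E+1/N\). The lemma now gives the stated bound, whose second term absorbs the terms of order \(1/N\).\qed

\section{Conclusion}\label{sec:con}
The resistance to random noise known for nearest neighbor can be given to an arbitrary learner, and we have determined what this costs in sample size. The cost is exactly the variance inflation \(\rho\) when class probabilities stay away from \(0\) and \(1\). It is a logarithm when labels are deterministic, and a power of \(1/\epsilon\) when rare labels can carry information. The lower bounds concern worst-case learners, so a particular learner may be cheaper to match. Two questions remain open: for which learners Algorithm~\ref{alg:nib} can be approximated in polynomial time, and how the bounds of Theorems~\ref{thm:det} and \ref{thm:gen} improve as the noise tends to zero.

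\end{document}
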